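\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\conv}{\operatorname{conv}}

\title{Convexity and robustness in Wiener disorder detection\\ with a drift of unknown direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drift of unknown size and direction appears in a $d$-dimensional Brownian motion at a random time. For Shiryaev's Bayes risk with constant parameters and a drift bounded away from zero and infinity, we prove that if the noise is small enough, then the paths on which the optimal strategy has raised no alarm by a given time form a convex set. We also show that the continuation region need not be convex in the log-odds without such a condition. No condition is needed if false alarms are instead counted under the no-change law over a fixed horizon. In both settings it follows that the Bayes strategy for the uniform prior on a sphere of radius $l$ is exactly minimax over all drifts of norm at least $l$, with a similar result for sparse drifts. For the sphere, exact minimaxity also holds at every noise level once the delay cost is small enough.
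\end{abstract}

\section{Introduction}

In Shiryaev's disorder problem, a Brownian motion acquires a drift $B$ at an unobservable time $\Theta$, which is exponential with intensity $\lambda$. The observation is
\begin{equation}\label{E:Y}
Y_t=B(t-\Theta)^++\sigma W_t ,
\end{equation}
and an alarm time $\tau$ is chosen to minimise
\begin{equation}\label{E:classical}
\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+].
\end{equation}
When $B$ is a known constant, a threshold for the posterior probability of a disorder is optimal, see \cite[Chapter 4]{S78}.

Often one knows only the smallest size $l$ of a disorder that matters. Ekstr\"om and Vaicenavicius \cite{EV} proved that, for a scalar drift of \emph{known sign}, the strategy designed for the smallest magnitude performs at least as well against all larger ones. Their proof orders the observation paths. It has no counterpart when the sign is unknown, since raising a path then hastens one kind of alarm and postpones the other. Yet the sign is unknown in their motivating example, a clock that may run fast or slow, and in a system with several channels so is the direction.

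In this paper, order is replaced by {\bf convexity}. We call a strategy $\tau$ \emph{convex} if $\{\tau>t\}$ is a convex set of paths for every $t$. We prove that the optimal strategy for \eqref{E:classical} is convex for every prior on a shell $l\le|b|\le r$ in $\R^d$, provided that
\begin{equation}\label{E:cond}
\sigma^2(\lambda+c)\log^2N\le\varepsilon\,l^2
\end{equation}
(Theorem~\ref{T:convex}). Here $N$ is a covering number of the support, and $\varepsilon>0$ depends only on $r/l$. The result comes from convexity of the continuation region in the log-odds, which fails if $\log^2N$ is replaced by any $o(\log N)$ (Proposition~\ref{P:counter}). Under the global false alarm criterion \eqref{E:global} below, a convex optimal strategy exists for all priors and all parameters (Theorem~\ref{T:global}).

Convexity yields {\bf monotonicity} and {\bf robustness} without a sign restriction. Under the hypotheses of either theorem, the Bayes strategy for a symmetric prior can only do better when the disorder is larger (Theorem~\ref{T:robust}). In particular, we obtain exactly minimax strategies for the classes $\{|b|\ge l\}$ in any dimension, and for disorders that affect at least $k$ out of $d$ channels (Corollary~\ref{C:minimax}). For $\{|b|\ge l\}$, a separate argument removes \eqref{E:cond} when $c$ is small (Theorem~\ref{T:smallc}). We do not settle minimaxity under \eqref{E:classical} for the remaining parameter values.

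The closest exact result besides \cite{EV} is due to Unnikrishnan, Veeravalli and Meyn \cite{UVM}. It rests on a stochastic boundedness condition, which fails for every class of non-zero Gaussian means that is symmetric about the origin. For such classes, the optimality results of minimax type known to us are asymptotic; see \cite{HM} for two-sided drifts, and \cite{Chan} and the survey \cite{HK} for many channels. Bayesian problems with a random drift are treated asymptotically in \cite{Bei}, and by free-boundary methods in \cite{EP}.

Convexity of the \emph{stopping} set in the posterior goes back to Wald and Wolfowitz \cite{WW}. Our statement concerns its complement, and is a sequential analogue of the convexity of Bayes acceptance regions \cite{Bir}. Such properties do not carry over automatically to two-sided sequential problems, see \cite{BG}. Propagating log-concavity through a time discretisation is an idea of Brascamp and Lieb \cite{BL}. The difficulty here is that each step adds a positive constant, which in general destroys log-concavity. The passage from convexity to monotone power is that of Anderson \cite{And} and Mudholkar \cite{Mud}.

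\section{Model formulation}

Let $Y$ be given by \eqref{E:Y}, where $W$ is a standard Brownian motion in $\R^d$, $\Theta\in[0,\infty)$ has law $\nu$, $B\in\R^d$ has law $\mu$, and the three are independent. The constants $\sigma$ and $c$ are positive. We view $Y$ as the coordinate process on the vector space $\Omega$ of continuous paths starting at $0$. A \emph{strategy} is a stopping time $\tau:\Omega\to[0,\infty]$ of the right-continuous natural filtration $(\mathcal F_t)$, so it is defined on every path. Write $\P_{\theta,b}$ for the law of $Y$ given $(\Theta,B)=(\theta,b)$, and $\P_b=\P_{0,b}$. Thus $\P_0$ is the law when there is no disorder.

We use two criteria. The \emph{classical criterion} is \eqref{E:classical}, where $\mu$ has compact support $K$ and $\nu=\tilde\pi\delta_0+(1-\tilde\pi)\mathrm{Exp}(\lambda)$ with $\tilde\pi\in[0,1)$. The \emph{global criterion}, with horizon $H\in(0,\infty]$ and arbitrary $\mu$ and $\nu$, is
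\begin{equation}\label{E:global}
\P_0(\tau<H)+c\,\E[(\tau\wedge H-\Theta)^+].
\end{equation}
For $H=\infty$ this is a Lagrangian form of the problem studied in \cite{Tar}. In either case $R(\tau;\mu)$ denotes the risk and $V^\mu=\inf_\tau R(\tau;\mu)$. The false alarm term does not depend on $\mu$, and the delay term is
\begin{equation}\label{E:delay}
c\iint\int_{\theta\wedge H}^H\P_{\theta,b}(\tau>t)\ud t\,\nu(\mathrm d\theta)\,\mu(\mathrm db),
\end{equation}
with $H=\infty$ for the classical criterion.

Log-concave functions are allowed to vanish. We use two known facts.
\begin{itemize}
\item[(P)] If $F$ is bounded, continuous and log-concave on $\R\times C([0,t];\R^d)$, then $a\mapsto\E_0F(a,Y)$ is log-concave. This is Pr\'ekopa's theorem on marginals \cite{Pre}, applied to piecewise linear interpolations of $Y$ and followed by dominated convergence.
\item[(B)] If $E\subset C([0,t];\R^d)$ is a convex Borel set, then $y\mapsto\P_0(Y+y\in E)$ is log-concave. This follows from the log-concavity of Gaussian measures \cite{Bor}.
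\end{itemize}

\subsection{Filtering equations}

For the rest of this section we consider the classical criterion. Put
\[
L^b_t=\exp\big\{(b\cdot Y_t-|b|^2t/2)/\sigma^2\big\}.
\]
For a continuous $\phi\ge0$ on $K$, write $\av\phi=\int\phi\ud\mu$ and define
\begin{equation}\label{E:Phi}
\Phi^\phi_t(b)=e^{\lambda t}L^b_t\Big(\phi(b)+\int_0^t\frac{\lambda e^{-\lambda s}}{L^b_s}\ud s\Big).
\end{equation}
With $\phi=\phi_0:=\tilde\pi/(1-\tilde\pi)$, the measure $\Phi^\phi_t(b)\mu(\mathrm db)$ gives the posterior odds of $\{\Theta\le t,\,B\in\mathrm db\}$ against $\{\Theta>t\}$. Under $\P_0$, the process $\Phi^\phi$ is Markov with continuous paths in $C(K)$, and $e^{-\lambda t}(1+\av{\Phi^\phi_t})$ is a martingale. A mixture of exponentials of affine functions is log-convex, so
\begin{equation}\label{E:logconvex}
(x,Y)\mapsto\log\Phi_t^{e^x}(b)\quad\text{is convex on }C(K)\times\Omega .
\end{equation}
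Likewise, $Y\mapsto\log\Phi^0_t(b)$ is convex for $t>0$.

\subsection{Markovian embedding}

Changing measure to $\P_0$ gives $R(\tau;\mu)=(1-\tilde\pi)(1-J(\phi_0,\tau))$, where
\[
J(\phi,\tau)=\E_0\int_0^\tau e^{-\lambda t}\big(\lambda-c\av{\Phi^\phi_t}\big)\ud t .
\]
Let $w(\phi)=\sup_\tau J(\phi,\tau)\in[0,1]$ be the best possible gain over an immediate alarm. Truncating $\tau$ at time $n$ loses at most $e^{-\lambda n}$, and for bounded $\tau$ we have
\begin{equation}\label{E:affine}
J(\phi,\tau)=J(0,\tau)-c\av{\phi T},\qquad T(b)=\E_b\tau .
\end{equation}
Hence $w$ is convex, non-increasing and continuous. The strategy
\[
\tau_\mu=\inf\{t\ge0:w(\Phi_t^{\phi_0})=0\}
\]
is optimal. Indeed, the corresponding entrance times are optimal for each finite horizon $n$ by \cite[Chapter I]{PS}. They increase to $\tau_\mu$ because the values converge uniformly, and monotone convergence applies to both terms of $J$.

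\begin{remark}
Replacing $Y_t$ by $l\sigma^{-2}Y_{\sigma^2t/l^2}$ turns $(B,\sigma,\lambda,c)$ into $(B/l,1,\lambda\sigma^2/l^2,c\sigma^2/l^2)$. We may therefore take $\sigma=l=1$ in proofs.
\end{remark}

\section{Convexity properties}

\subsection{The classical criterion}

Suppose that $K\subset\{l\le|b|\le r\}$ with $l>0$. Let $N\ge3$ be such that $K$ can be partitioned into at most $N$ Borel sets $K_j$ of diameter at most $l/2$. One can always take $N\le(1+8r/l)^d$, and $N=\max(3,\#K)$ if $K$ is finite.

\begin{theorem}[Convexity of the optimal strategy]\label{T:convex}
There is $\varepsilon>0$, depending only on $r/l$, such that the following holds under \eqref{E:cond}.
\begin{enumerate}
\item The function $x\mapsto w(e^x)$ is log-concave on $C(K)$. In particular, the continuation region $\{x:w(e^x)>0\}$ is convex.
\item The optimal strategy $\tau_\mu$ is convex.
\end{enumerate}
\end{theorem}

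The proof needs estimates that remain valid up to the stopping boundary, whose regularity is not known in advance. They come from a comparison that holds for all stopping times.

\begin{lemma}\label{L:compare}
Let $\sigma=1$. For every strategy $\tau$, all $a,b\in\R^d$ and $s>0$,
\[
\E_b[\tau\wedge s]\le e^{1+|a-b|^2s/2}\,\E_a[\tau\wedge s].
\]
\end{lemma}

\begin{proof}
Put $\rho=\tau\wedge s$, $L=L^b/L^a$, $I=|a-b|^2/2$ and $\chi(x)=x\log x-x+1\ge0$. We have $\beta x-\chi(x)\le e^\beta$ for all $\beta$ and $x>0$. Using It\^o's formula and then taking $\beta=1+Is$,
\[
0\le\E_a[(s-\rho)\chi(L_\rho)]=\E_a\int_0^\rho\big((s-t)IL_t-\chi(L_t)\big)\ud t\le\E_a\int_0^\rho\big(e^{1+Is}-L_t\big)\ud t .
\]
Finally, $\E_a\int_0^\rho L_t\ud t=\E_b\rho$.
\end{proof}

Take $\sigma=l=1$, and write $\kappa=e^{1+r^2/2}$ and $m=\E_0[\tau\wedge1]$. The lemma gives
\begin{equation}\label{E:harnack}
m/\kappa\le\E_b[\tau\wedge1]\le\kappa m\quad(b\in K),\qquad J(\phi,\tau\wedge1)\le m\big(\lambda-c\av\phi/\kappa\big).
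\end{equation}
The gain after time $1$ is at most $\P_0(\tau\ge1)\le m$. Also, a short wait is profitable whenever the integrand of $J$ is initially positive. Thus, for all parameter values,
\begin{equation}\label{E:confined}
w(\phi)>0\ \text{ if }c\av\phi<\lambda,\qquad w(\phi)=0\ \text{ if }c\av\phi\ge\kappa(1+\lambda).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:convex}]
Let $\Lambda=\log N>1$. Constants $C$ depend only on $r$ and may change from line to line.

\medskip\noindent\emph{Step 1: discretisation.}
Let $1/h$ be a positive integer, and let $w^h$ be the value when stopping is allowed only at multiples of $h$. Rounding bounded strategies upwards shows that $w^h\to w$ pointwise as $h\to0$. Put $g=w^h(0)$. Since $\E_0[e^{-\lambda t}\av{\Phi^0_t}]=1-e^{-\lambda t}$,
\[
w(0)\ge J\Big(0,\frac1{\lambda+c}\Big)\ge\int_0^{1/(\lambda+c)}\lambda\big(1-(\lambda+c)t\big)\ud t=\frac{\lambda}{2(\lambda+c)} .
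\]
For all small $h$, condition \eqref{E:cond} therefore gives
\begin{equation}\label{E:small}
\lambda\Lambda^2\le3\varepsilon g .
\end{equation}
Fix such an $h$. We take $\varepsilon\le1/3$, so that $\lambda\le g$.

For $\tau$ with values in $\{0,h,\dots,nh\}$, set
\[
J_n(\phi,\tau)=J(\phi,\tau)+ge^{-\lambda nh}\,\P_0(\tau=nh),\qquad w_n(\phi)=\sup_\tau J_n(\phi,\tau).
\]
Then $w_0\equiv g$. For $n\ge1$, dynamic programming gives $w_n=f_n^+$, where
\begin{equation}\label{E:bellman}
f_n(\phi)=u_n(\phi)+\alpha-ch\av\phi,\qquad u_n(\phi)=e^{-\lambda h}\E_0w_{n-1}(\Phi^\phi_h),\qquad\alpha=J(0,h)\le\lambda h .
\end{equation}
These functions are convex, continuous and non-increasing in $\phi$. The recursion is a monotone contraction with fixed point $w^h\le g$. Hence $w_n\ge w^h$ and $w_n\to w^h$. Moreover, $w_n\le2g$ by the definition of $J_n$. For claim 1 it is enough to prove that each $w_n(e^x)$ is log-concave in $x$.

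Fix $n\ge1$ and a strictly positive $\phi\in C(K)$. The value $f_n(\phi)$ is attained by
\[
\tau=h\min\{k\ge1:\ k=n\text{ or }w_{n-k}(\Phi^\phi_{kh})=0\}.
\]
Write $T(b)=T_\phi(b)=\E_b\tau$, $S=J_n(0,\tau)$ and $m=\E_0[\tau\wedge1]\in[h,1]$. Using the same $\tau$ from another initial state $\psi$, we get from \eqref{E:affine}
\begin{equation}\label{E:tangent}
f_n(\psi)\ge S-c\av{\psi T},\qquad\text{with equality for }\psi=\phi .
\end{equation}

\medskip\noindent\emph{Step 2: a bound for the delay.}
Put $A=3\kappa g/c$. Suppose that $kh\ge1$ and $\av\psi\ge A$. By \eqref{E:harnack} and the bound $2g$ on the value after time $1$, every admissible $\rho$ satisfies
\[
J_k(\psi,\rho)\le\E_0[\rho\wedge1]\big(\lambda-c\av\psi/\kappa+2g\big)\le0 .
\]
So $w_k(\psi)=0$.

Let $z_j=\int_{K_j}\phi\ud\mu$, ignoring $\mu$-null cells, and let $q_j=\log^+(A/z_j)$. We claim that
\begin{equation}\label{E:T}
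T(b)\le Cm(1+q_j),\qquad b\in K_j .
\end{equation}
Jensen's inequality gives $\av{\Phi^\phi_t}\ge z_je^{X_t}$, where
\[
X_t=z_j^{-1}\int_{K_j}\phi(a)\log L^a_t\,\mu(\mathrm da).
\]
For $a,b\in K_j$ we have $a\cdot b-|a|^2/2=(|b|^2-|a-b|^2)/2\ge3/8$. Under $\P_b$, therefore, $X_t=\gamma t+M_t$, where $\gamma\ge3/8$ and $M$ is a Brownian motion with variance rate at most $r^2$.

Let $\rho$ be the first integer time $t\ge1$ with $X_t\ge q_j$. Then $\av{\Phi_\rho^\phi}\ge A$, so either $\tau\le\rho$ or $nh<\rho+1$. In both cases $\tau\le\rho+1$. For integers $k\ge2(q_j+|M_1|)/\gamma$, the Gaussian tail bound gives
\[
\P_b(\rho>1+k\mid\mathcal F_1)\le e^{-\gamma^2k/(8r^2)} .
\]
Hence $\E_b[\rho\mid\mathcal F_1]\le C(1+q_j+|M_1|)$, and
\[
T(b)\le\E_b[\tau\wedge1]+C\,\E_b\big[(1+q_j+M_1^2)\Ind_{\{\tau>1\}}\big].
\]
Now $\P_b(\tau>1)\le\E_b[\tau\wedge1]$, and $\E_b[M_1^2\Ind_{\{\tau>1\}}]\le\E_bM^2_{\tau\wedge1}\le r^2\E_b[\tau\wedge1]$. Together with \eqref{E:harnack}, this proves \eqref{E:T}.

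\medskip\noindent\emph{Step 3: the main estimate.}
Assume that $f_n(\phi)>0$. We show that, if $\varepsilon$ is small enough in terms of $r$, then
\begin{equation}\label{E:key}
\alpha\le S/2,\qquad\lambda c\av{\phi T^2}\le(S-\alpha)^2 .
\end{equation}
By \eqref{E:tangent}, both $f_n(\phi)$ and $c\av{\phi T}$ lie in $(0,S]$.

The convex function $s\mapsto f_n(s\phi)$ has subgradient $-c\av{\phi T_{s\phi}}$ at $s>0$, and $f_n(0)\ge g$. Applying \eqref{E:T} at $s\phi$, with the factor $m$ bounded by $1$, gives
\[
g-f_n(\phi)\le c\int_0^1\av{\phi T_{s\phi}}\ud s\le Cc\sum_jz_j(2+q_j).
\]
For $\delta\in(0,1)$ we have $q_j\le\log(N/\delta)+\delta A/(Nz_j)$. The last term contributes at most $C\delta cA=3C\delta\kappa g$ to the right-hand side, and we choose $\delta=\delta(r)$ to make this at most $g/2$. Then
\[
g/2\le f_n(\phi)+C\Lambda c\av\phi .
\]
Multiply by $m\le1$, and use $mc\av\phi\le\kappa c\av{\phi T}$, which follows from \eqref{E:harnack}. We obtain
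\begin{equation}\label{E:gm}
gm\le C\Lambda S .
\end{equation}

Next let $Q=c\av{\phi T^2}<\infty$. Bound one factor $T$ by \eqref{E:T}, and use $1+q_j\le2\Lambda+\sqrt{A/(Nz_j)}$. By the Cauchy--Schwarz inequality,
\[
Q\le Cm\Big(\Lambda S+c\sum_j\sqrt{\frac A{Nz_j}}\int_{K_j}\phi T\ud\mu\Big)\le Cm\big(\Lambda S+\sqrt{cAQ}\big).
\]
Hence $Q\le C(m\Lambda S+m^2g)\le C\Lambda^2S^2/g$, by \eqref{E:gm}. Now \eqref{E:small} gives $\lambda Q\le C\varepsilon S^2$. Similarly, $\alpha\le\lambda m\le C\varepsilon S$. This proves \eqref{E:key}.

\medskip\noindent\emph{Step 4: induction.}
The constant $w_0$ is log-concave. Suppose that $w_{n-1}(e^x)$ is log-concave in $x$. Since $w_{n-1}$ is non-increasing, \eqref{E:logconvex} shows that $w_{n-1}(\Phi_h^{e^x})$ is log-concave in $(x,Y)$. By (P), $u_n(e^x)$ is log-concave in $x$.

Take $\phi>0$ with $f_n(\phi)>0$, and a direction $\xi\in C(K)$. Put
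\[
U(t)=u_n(\phi e^{t\xi}),\qquad\bar T=T-h\in[0,T],\qquad\bar S=S-\alpha>0 .
\]
We have $U(0)>0$. Otherwise $n\ge2$ and $\tau=h$ almost surely, so $S=\alpha$, contrary to \eqref{E:key}. Log-concavity of $U$ and \eqref{E:tangent} thus give a number $s$ with
\[
\bar S-c\av{\phi e^{t\xi}\bar T}\le U(t)\le U(0)e^{-st}\qquad\text{for all }t,
\]
and both inequalities are equalities at $t=0$. Comparing derivatives at $0$ gives $sU(0)=c\av{\phi\xi\bar T}$. As $U(0)=\bar S-c\av{\phi\bar T}$, this reads
\[
s\bar S=c\av{\phi(\xi+s)\bar T}.
\]
The Cauchy--Schwarz inequality and \eqref{E:key} now yield
\begin{equation}\label{E:cs}
\lambda s^2\le c\av{\phi(\xi+s)^2}.
\end{equation}
By \eqref{E:bellman},
\[
e^{st}f_n(\phi e^{t\xi})\le F(t):=U(0)+\alpha e^{st}-ch\av{\phi e^{t(\xi+s)}},
\]
with equality at $0$. By \eqref{E:cs}, $F''(0)=\alpha s^2-ch\av{\phi(\xi+s)^2}\le0$.

Thus $t\mapsto\log f_n(\phi e^{t\xi})$ is touched from above at $0$ by the smooth function $\log F(t)-st$, whose second derivative there is non-positive. A continuous function with this property at every point of an interval is concave, by Schwarz's criterion on second symmetric derivatives. So $\log f_n(e^x)$ is concave on each segment contained in the open set $O=\{x:f_n(e^x)>0\}$.

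It remains to see that $O$ is convex. Let $x_0,x_1\in O$. For $a\ge0$, let $I_a$ be the segment from $x_0-a$ to $x_1-a$. The set of $a$ with $I_a\subset O$ is open in $[0,\infty)$, and it contains all large $a$ because $f_n(0)>0$. For $a$ in this set, log-concavity along $I_a$ and monotonicity give
\[
f_n(e^x)\ge\min\{f_n(e^{x_0}),f_n(e^{x_1})\}>0,\qquad x\in I_a .
\]
So the set is also closed, and it contains $0$. Hence $w_n(e^x)$ is log-concave. Letting $n\to\infty$ and then $h\to0$ proves claim 1.

\medskip\noindent\emph{Step 5: paths.}
By claim 1, the monotonicity of $w$ and \eqref{E:logconvex}, the map $Y\mapsto w(\Phi_s^{\phi_0})$ is log-concave for each $s>0$. It is constant for $s=0$. Therefore
\[
\{\tau_\mu>t\}=\bigcap_{s\le t}\{w(\Phi^{\phi_0}_s)>0\}
\]
is convex.
\end{proof}

We have not tried to optimise $\varepsilon$. The next result shows that \eqref{E:cond} cannot be dropped from claim 1, and that its dependence on $N$ is correct up to one factor $\log N$.

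\begin{proposition}[Failure of convexity]\label{P:counter}
For arbitrarily large $N$ there is a model with an $N$-point prior, $r=l$ and $\sigma^2(\lambda+c)\log N\le2l^2$, in which $\{x:w(e^x)>0\}$ is not convex.
\end{proposition}

\begin{proof}
Take $\sigma=\lambda=1$, $c=1/200$, $N=d=n+n^4$ and $l^2=4\log n$, with $n$ large. Let $\mu$ be uniform on $\{le_1,\dots,le_d\}$. Split the indices into groups $I_1,I_2$ of sizes $n_1=n$ and $n_2=n^4$. Then $\log n_k=l^2t_k/2$, where $t_1=1/2$ and $t_2=2$. For $y\in(0,\infty)^2$, define $\phi_y(le_i)=dy_k/(cn_k)$ for $i\in I_k$. Consider
\[
y'=(0.49,\,0.49),\qquad y''=(0.98,\,0.245).
\]
Their coordinatewise geometric mean satisfies $y\ge1.03\,(\frac23,\frac13)$. We show that $w$ is positive at $\phi_{y'}$ and $\phi_{y''}$, and vanishes at $\phi_y=\sqrt{\phi_{y'}\phi_{y''}}$. Positivity at $\phi_{y'}$ follows from $c\av{\phi_{y'}}=0.98<\lambda$.

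Starting from $\phi_{y''}$, let $\tau$ be the first time that some $\Phi_t(le_i)$ reaches $dl$. The martingale $e^{-t}(1+\av{\Phi_t})$ gives $\E_0e^{-\tau}\le(1+\av{\phi_{y''}})/l=o(1)$. While the drift is $le_i$, It\^o's formula shows that $\log(\Phi_t(le_i)+2l^{-2})$ has drift at least $l^2/2$. The expected time for this coordinate to reach $dl$ from $z$ is thus at most
\[
\frac2{l^2}\log\frac{dl+2l^{-2}}{z+2l^{-2}} .
\]
This is $t_k+o(1)$ for the initial value in group $k$, and at most $2+o(1)$ for any $z\ge0$. Consequently
\[
J(\phi_{y''},\tau)\ge1-y_1''t_1-y_2''t_2-2c-o(1)=0.01-o(1)>0 .
\]

For the geometric mean, put $M^k=n_k^{-1}\sum_{i\in I_k}L^{le_i}$ and $\Psi(x)=x^p-1-p(x-1)\ge0$, where $p=1.01$. Let $\rho\le0.99\,t_k$ be a stopping time. It\^o's formula and $M^k\ge L^{le_i}/n_k$ give
\[
\E_0\Psi(M^k_\rho)\le l^2n_k^{-p}\sum_{i\in I_k}\E_0\int_0^\rho(L_s^{le_i})^p\ud s
\le l^2n_k^{-(p-1)(1-0.99p)}\max_i\E_{ple_i}\rho .
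\]
Since $\rho\le2l^2(\rho\wedge l^{-2})$, Lemma~\ref{L:compare} bounds the maximum by $2e^3l^2\E_0\rho$. Thus $\E_0\Psi(M^k_\rho)\le o(1)\E_0\rho$, uniformly in $\rho$. Apply this to $\rho\wedge s$, integrate over $s\le t_k$, and use $x\ge0.99-C\Psi(x)$ for an absolute constant $C$. We get
\[
\E_0\int_0^\rho M^k_s\ud s\ge(0.99-o(1))\,\E_0\rho .
\]
Now take $\rho=\tau\wedge0.99\,t_k$, and note that $1.03\cdot0.99^2>1$. For large $n$ and every $\tau$,
\[
J(\phi_y,\tau)\le\E_0\Big[1-e^{-\tau}-\sum_ky_k\int_0^\tau M^k_s\ud s\Big]
\le\E_0\Big[1-e^{-\tau}-\tfrac23(\tau\wedge\tfrac12)-\tfrac13(\tau\wedge2)\Big].
\]
The last integrand is never positive. This is clear outside $[\frac12,2]$, and on that interval its maximum is $(1-\log3)/3<0$. Hence $w(\phi_y)=0$.
\end{proof}

\subsection{The global criterion}

Under \eqref{E:global}, the reward for avoiding a false alarm is paid only at the horizon. No constant is added at intermediate steps, and no condition is needed.

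\begin{theorem}[Convexity for arbitrary priors]\label{T:global}
For all $\mu$, $\nu$, $\sigma$, $c$ and $H\in(0,\infty]$, the global criterion has a convex optimal strategy $\tau_\mu$. It is invariant under every orthogonal map of $\R^d$ that preserves $\mu$.
\end{theorem}

\begin{proof}
For $k\ge1$, put $H_k=H\wedge k$ and
\[
Z^k_s=\int_{[0,s]}\int_{|b|\le k}\frac{L^b_s}{L^b_\theta}\,\mu(\mathrm db)\,\nu(\mathrm d\theta),\qquad
R^k(\tau)=\P_0(\tau<H_k)+c\,\E_0\int_0^{\tau\wedge H_k}Z^k_s\ud s .
\]
Then $R^k(\tau)\le R(\tau;\mu)$. Let $\omega\otimes_tY$ be the path that follows $\omega$ until $t$ and has the increments of $Y$ afterwards. For $t\le H_k$, define
\[
v_k(t,\omega)=\sup_\rho\E_0\Big[\Ind_{\{t+\rho\ge H_k\}}-c\int_t^{(t+\rho)\wedge H_k}Z^k_s(\omega\otimes_tY)\ud s\Big].
\]
This function is continuous in $(t,\omega)$. Indeed, the running cost varies continuously in $L^1(\mathrm ds\otimes\P_0)$, and prolonging a strategy that has reached the horizon by a short time has a small cost. The reward process is continuous apart from an upward jump at $H_k$. By the general theory of optimal stopping \cite{EK}, its first contact with the Snell envelope is optimal. Thus
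\[
\tau_k=\inf\{t<H_k:v_k(t,Y)=0\},\qquad\inf\emptyset=\infty,
\]
minimises $R^k$.

We show that $v_k(t,\cdot)$ is log-concave. It is the limit of the values on grids $t=s_0<\dots<s_n=H_k$ with mesh tending to zero. These satisfy $v^{(n)}=1$ and $v^{(i)}=(u-\gamma)^+$, where
\[
u(\omega)=\E_0v^{(i+1)}(\omega\otimes_{s_i}Y),\qquad\gamma(\omega)=c\,\E_0\int_{s_i}^{s_{i+1}}Z^k_s(\omega\otimes_{s_i}Y)\ud s .
\]
The function $\gamma$ is log-convex or identically zero. By induction and (P), $u$ is log-concave. For $u_j\ge\gamma_j\ge0$ and $0<a<1$, H\"older's inequality gives
\[
(u_0-\gamma_0)^{1-a}(u_1-\gamma_1)^a\le u_0^{1-a}u_1^a-\gamma_0^{1-a}\gamma_1^a .
\]
Hence $(u-\gamma)^+$ is log-concave.

It follows that $\{\tau_k\ge t\}=\bigcap_{s<t\wedge H_k}\{v_k(s,\cdot)>0\}$ is convex. Since $v_{k+1}\le v_k$ on $[0,H_k)$, the strategies $\tau_k$ decrease to a strategy $\tau_\mu$. The sets $\{\tau_\mu\ge t\}$ are convex, and hence so are their increasing unions $\{\tau_\mu>t\}$. The events $\{\tau_k<H_k\}$ increase to $\{\tau_\mu<H\}$, and $\tau_\mu\le\tau_k$. Monotone convergence therefore gives
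\[
R(\tau_\mu;\mu)\le\liminf_kR^k(\tau_k)\le V^\mu .
\]
Each $v_k$, and thus $\tau_\mu$, has the orthogonal symmetries of $\mu$.
\end{proof}

\section{Monotonicity and robustness}

\subsection{Monotonicity in the disorder magnitude}

Let $G$ be a compact group of orthogonal maps of $\R^d$. Write $b\preceq b'$ if $b\in\conv(Gb')$. For the full orthogonal group, which is $\{\pm1\}$ when $d=1$, this means $|b|\le|b'|$.

\begin{theorem}[Robustness without a sign restriction]\label{T:robust}
Let $\mu$ be $G$-invariant. Consider either the classical criterion under the hypotheses of Theorem~\ref{T:convex}, or the global criterion.
\begin{enumerate}
\item If $b\preceq b'$, then $\P_{\theta,b'}(\tau_\mu>t)\le\P_{\theta,b}(\tau_\mu>t)$ for all $\theta,t\ge0$.
\item Let $\mu'$ be any law for which $B\sim\mu$ and $B'\sim\mu'$ can be coupled with $B\preceq B'$. Then
\[
V^{\mu'}\le R(\tau_\mu;\mu')\le V^\mu .
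\]
\end{enumerate}
\end{theorem}

\begin{proof}
The set $E=\{\tau_\mu>t\}$ is convex and $G$-invariant. By (B), the function
\[
p(b)=\P_{\theta,b}(E)=\P_0\big(Y+b(\cdot-\theta)^+\in E\big)
\]
is log-concave. It is also $G$-invariant. If $b$ is a convex combination of points of $Gb'$, then $p(b)\ge p(b')$, which is claim 1. Claim 2 follows from \eqref{E:delay}.
\end{proof}

For $d=1$ and symmetric $\mu$, claim 2 applies whenever $|B'|$ is stochastically larger than $|B|$. The true law $\mu'$ need be neither symmetric nor bounded.

\subsection{Minimax strategies}

\begin{corollary}[Exact minimaxity]\label{C:minimax}
Let $b_0\ne0$, let $\mu$ be the invariant probability measure on the orbit $Gb_0$, and put $\mathcal U=\{b:b_0\preceq b\}$. Consider either the classical criterion under \eqref{E:cond}, with $l=r=|b_0|$, or the global criterion. Then
\begin{equation}\label{E:minimax}
\sup_{b\in\mathcal U}R(\tau_\mu;\delta_b)=V^\mu=\inf_\tau\sup_{b\in\mathcal U}R(\tau;\delta_b).
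\end{equation}
This includes the following cases, in which $C$ is an absolute constant.
\begin{enumerate}
\item $\mathcal U=\{|b|\ge l\}$, with $\mu$ uniform on the sphere of radius $l$. For $d=1$ this is $\mu=\frac12(\delta_{-l}+\delta_l)$. Condition \eqref{E:cond} holds if $l^2\ge Cd^2\sigma^2(\lambda+c)$.
\item $\mathcal U$ consists of the vectors whose $k$ largest absolute coordinates sum to at least $ka$, with $\mu$ uniform on the vectors that have $k$ coordinates $\pm a$ and the rest zero. Condition \eqref{E:cond} holds if $a^2\ge Ck\log^2(2d)\,\sigma^2(\lambda+c)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By invariance, $R(\tau_\mu;\delta_b)=V^\mu$ on $Gb_0$. By Theorem~\ref{T:robust}, it is at most $V^\mu$ on $\mathcal U$. For any $\tau$, the supremum over $\mathcal U$ is at least $R(\tau;\mu)\ge V^\mu$. The two cases correspond to the orthogonal group, with $N\le9^d$, and to the group of signed permutations, with $l^2=ka^2$ and $N\le\max(3,(2d)^k)$.
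\end{proof}

\begin{remark}
The proof also gives \eqref{E:minimax} for any class between $Gb_0$ and $\mathcal U$, such as the drifts with $|b_i|\ge a$ in at least $k$ channels. Since the false alarm probability does not depend on $b$, the strategy $\tau_\mu$ minimises the worst expected delay among all strategies whose false alarm probability is no larger than its own.
\end{remark}

For the sphere, a direct argument covers every intensity and noise level when the delay cost is small. The conclusion is again an identity at each fixed $c$.

\begin{theorem}[Exact minimaxity for a small delay cost]\label{T:smallc}
Consider the classical criterion with $\mu$ uniform on the sphere of radius $l$. There is $c_0=c_0(d,l,\sigma,\lambda,\tilde\pi)>0$ such that \eqref{E:minimax} holds with $\mathcal U=\{|b|\ge l\}$ for all $c\le c_0$.
\end{theorem}

\begin{proof}
Take $\sigma=l=1$, and let the true drift be $\beta e_1$ with $\beta\ge1$. Put $\Delta=(\tau_\mu-\Theta)^+$ and $D(\beta)=\E\Delta$. By rotation invariance it suffices to prove that $D(\beta)\le D(1)$. In this proof, constants $C$ do not depend on $\beta$ or $c$.

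Write $\Phi=\Phi^{\phi_0}$, $\gamma=\beta+\lambda-\frac12\ge\beta/2$ and $\tilde Y_s=Y_{\Theta+s}-Y_\Theta=\beta se_1+\tilde W_s$. The variables
\[
\zeta=1+\sup_{s\ge0}|\tilde W_s|(1+s)^{-3/5},\qquad M=\sup_{|b|=1}|\log\Phi_\Theta(b)|
\]
have finite moments of all orders, by Gaussian tail bounds and \eqref{E:Phi}. Their laws do not depend on $\beta$ or $c$. We claim that, with $Z=C(M+\zeta^3)$,
\begin{equation}\label{E:linear}
\big|\log\av{\Phi_{\Theta+s}}-\gamma s-\tilde W^1_s\big|\le Z(1+\gamma s)^{1/5},\qquad s\ge0 .
\end{equation}

For the lower bound, restart \eqref{E:Phi} at $\Theta$, drop the integral, and use
\[
\int e^{b\cdot y}\mu(\mathrm db)\ge C^{-1}(1+|y|)^{-d}e^{|y|},\qquad|\tilde Y_s|\ge\beta s+\tilde W^1_s .
\]
For the upper bound, \eqref{E:Phi} gives
\[
\av{\Phi_{\Theta+s}}\le(e^M+\lambda s)\max_{0\le u\le s}\exp\big\{(\lambda-\tfrac12)(s-u)+|\tilde Y_s-\tilde Y_u|\big\}.
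\]
With $v=\tilde W_s-\tilde W_u$, the exponent exceeds $\gamma s+\tilde W_s^1$ by at most
\[
-u/2+|\tilde W_u|+\min\Big\{2|v|,\ \frac{|v|^2}{2(s-u)}\Big\}.
\]
If $s\le1$ or $u\ge s/2$, this is at most $-u/2+7\zeta(1+u)^{3/5}\le C\zeta^3$. Otherwise it is at most $C\zeta^3+8\zeta^2(1+s)^{1/5}$. This proves \eqref{E:linear}.

Let $a=\log(1/c)$ be large. By \eqref{E:confined}, $\log\av{\Phi_t}\le a+C$ until $\tau_\mu$, and $|\log\av{\Phi_{\tau_\mu}}-a|\le C$. From \eqref{E:linear} we get first $1+\gamma\Delta\le CaZ^{5/2}$, and then
\begin{equation}\label{E:wald}
\gamma\Delta=a\Ind_{\{\tau_\mu>\Theta\}}-\tilde W^1_\Delta+\eta,\qquad\E\eta^2\le Ca^{2/5}.
\end{equation}
Girsanov's theorem and optional sampling give
\[
\partial_\beta\P(\Delta>s)=\E[\tilde W^1_s\Ind_{\{\Delta>s\}}]=\E[\tilde W^1_\Delta\Ind_{\{\Delta>s\}}].
\]
As $\E\Delta^2$ is bounded in $\beta$, we may integrate over $s$. Thus $D$ is locally absolutely continuous, with $D'=\E[\Delta\tilde W^1_\Delta]$ almost everywhere. Multiplying \eqref{E:wald} by $\tilde W^1_\Delta$ and using Wald's identities, we find
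\[
\gamma D'\le-D+Ca^{1/5}\sqrt D .
\]
So $D'<0$ almost everywhere on $\{D>C^2a^{2/5}\}$.

By \eqref{E:confined}, $\P(\tau_\mu>\Theta)\to1$ as $c\to0$. Hence \eqref{E:wald} gives $D(1)\sim a/(\lambda+\frac12)$, which exceeds $C^2a^{2/5}$ for small $c$. Then $D$ can never rise above $D(1)$.
\end{proof}

Our last result concerns the stopping boundary for a finite prior, the setting of \cite{EV}. Let $K=\{b_1,\dots,b_n\}$ with $n\ge2$, and identify $\phi$ with a point $(\phi',\phi_n)\in[0,\infty)^n$. By monotonicity and \eqref{E:confined}, the stopping set is $\{\phi_n\ge\Gamma(\phi')\}$ for a finite function $\Gamma$. The $n$-dimensional state process may be driven by a single Brownian motion, so elliptic regularity theory does not apply.

\begin{corollary}[Regularity of the stopping boundary]
Under the hypotheses of Theorem~\ref{T:convex}, $\Gamma$ is differentiable with a locally Lipschitz gradient on $\{\phi'\in(0,\infty)^{n-1}:\Gamma(\phi')>0\}$.
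\end{corollary}

\begin{proof}
The function $\Gamma$ is convex because $w$ is. By Theorem~\ref{T:convex}, $x'\mapsto\log\Gamma(e^{x'})$ is concave, so $\Gamma$ is locally semiconcave on the stated set. A function that is both convex and locally semiconcave is locally $C^{1,1}$, see \cite[Section 3.3]{CS}.
\end{proof}

\end{document}
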